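\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newenvironment{Proof}{{\noindent\it Proof.}\quad}{\hfill $\square$\par}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}
\title{Acceleration thresholds for space-and-time-synchronized tracking\\ of a periodically maneuvering target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how long an interval of terminal times can share one trajectory relative to a moving target, as space-and-time-synchronized control requires. The vehicle is a point mass constrained only by an acceleration bound $A$, its terminal relative position and velocity are prescribed, and the target velocity is known and periodic. If the trajectory may depend on the terminal time, every $A>0$ permits every sufficiently late arrival. If it may not, the longest interval beginning at $T$ is bounded, of order $T$, of order $T^2$, or infinite as $T\to\infty$. These regimes are separated by three thresholds on $A$; the threshold values themselves are not treated. Two thresholds are explicit radii of the target's acceleration hodograph. The remaining one is found exactly for rendezvous and for fast passes of symmetric maneuvers, and in the high-speed limit for other passes. In addition, for rendezvous with a constant-velocity target and terminal times in $[T,\Lambda T]$, a shared trajectory is shown to raise the peak acceleration by a worst-case factor $\sqrt{8(\sqrt2-1)\Lambda}+O(1)$. Finally, examples show that all four regimes occur.
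\end{abstract}
\end{frontmatter}

\section{Introduction}
In many tracking and formation tasks, the route of a vehicle is fixed first and its arrival time is assigned afterwards. This is convenient for simultaneous arrival, since the vehicles can agree on a common time without redesigning their routes. Wang, Chen and Zhang \cite{wang} formulated the requirement for a moving target and named it synchronization of space and time. It asks that the specified state be reached at a predetermined instant, along a \emph{relative} trajectory which does not depend on that instant. Their solution combines a distance-driven reference path, a speed law and a cascaded prescribed-time controller, and it places no bound on the input. The present work asks how far this property can be extended, by any design, once the acceleration is bounded.

Two lines of earlier work are relevant.

\emph{Timing along a fixed path:} Separating a path from its speed law is classical in robotics \cite{kant}. Time scaling \cite{hollerbach} and time-optimal parameterization \cite{bobrow,pham} find admissible speed laws on a given path, and the reachable arrival times and speeds on a road segment are known in closed form \cite{nguyen}. Against a maneuvering target, the guidance law in \cite{tao} assigns the geometry to the normal channel and the time to the tangential channel. In \cite{iskender}, closed-form criteria compare the thrust of a chaser with what co-rotation about a tumbling target demands. To our knowledge, these works do not determine which terminal times can share a relative path when that path is itself free to be chosen. The difficulty is that a change of timing brings the vehicle to each point at a different phase of the target's maneuver, and slowing down does not reduce the resulting demand.

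\emph{Limits of prescribed-time control:} Prescribed-time feedback \cite{song} uses gains that diverge at the terminal time. Its known limitations concern measurement noise \cite{aldana} and the necessary accumulation of gain \cite{abdelaal}. They are statements about feedback laws for one terminal time. The limitations below arise from comparing different terminal times, and they bind even an open-loop planner with perfect information.

\emph{Contributions of this work:} For a point mass with acceleration bound $A$, no speed limit and a prescribed terminal relative state, the following is proved.
\begin{enumerate}[(i)]
\item Against a known periodic maneuver, the longest interval of terminal times that begins at $T$ and shares a path has length $\Theta(1)$, $\Theta(T)$, $\Theta(T^2)$ or $\infty$, for every $A$ other than three threshold values (Theorem \ref{th:main}). The upper bounds hold for all paths, including those of \cite{wang}, and are matched in order by constructions;
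\item The threshold for leaving the bounded regime is identified for rendezvous: it is the least distance within which the target's acceleration stays from a ray through the origin. For a fast planar pass, it tends to half the width of the acceleration hodograph across the passing direction (Theorem \ref{th:critical});
\item For rendezvous with a target in a steady turn of rate $\omega$ and acceleration $M>A$, the interval never exceeds $(2/\omega)\arcsin(A/M)$, and this value is approached as $T\to\infty$ (Theorem \ref{th:turn});
\item For rendezvous with a constant-velocity target, which is the scenario simulated in \cite{wang}, the worst-case cost of a shared path in peak acceleration is determined up to an additive constant (Theorem \ref{th:price}).
\end{enumerate}

\emph{Notation:} $\R$ and $\R_+$ are the real and the nonnegative real numbers, $x\cdot y$ is the inner product, and $\|\cdot\|$ is the Euclidean norm. The letters $e$ and $n$ denote unit vectors, and $\Pi_e x=x-(e\cdot x)e$. Units of time and length are fixed throughout. We write $f=\Theta(g)$ if $f/g$ eventually stays between two positive constants.

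\section{Formulation of the terminal-time window problem}
\subsection{Relative dynamic model}
Let $p\in\R^d$, $d\ge2$, be the position of the vehicle relative to the target, in nonrotating axes. With the target velocity $w(t)$ and the vehicle acceleration $u$, one has
\begin{equation}\label{eq:model}
\ddot p=u+b(t),\qquad b=-\dot w,\qquad \|u\|\le A .
\end{equation}
For $d=2$ and nonzero vehicle speed, this is the disturbance-free model of \cite{wang} in Cartesian coordinates, and $\|u\|^2$ is the sum of the squared tangential and lateral accelerations. The next assumption is in force except in Section 4.2.

\begin{assumption}\label{as}
The velocity $w$ is known, continuously differentiable, nonconstant and $P$-periodic.
\end{assumption}

Thus $b$ is continuous and $P$-periodic with zero mean. A \emph{motion} is a curve $p:[t_0,t_f]\to\R^d$, $t_0<t_f$, with Lipschitz derivative and $\|\ddot p-b\|\le A$ almost everywhere. Its state is $(p,\dot p)$.

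\begin{definition}
Motions \emph{share a path} if they have the same arc-length parametrization $\gamma:[0,S]\to\R^d$. That is, each satisfies $p(t)=\gamma(s(t))$ with $s(t)=\int_{t_0}^t\|\dot p\|$ and $s(t_f)=S$. Given states $(p_0,v_0)$ and $(p_f,v_f)$, a set $I$ of terminal times is \emph{served} if for every $t_f\in I$ there is a motion on $[0,t_f]$ from $(p_0,v_0)$ to $(p_f,v_f)$, and these motions share a path.
\end{definition}

In particular, motions obtained from one curve by continuous increasing reparametrizations share a path. The path may have corners and self-intersections. We speak of a \emph{rendezvous} when $v_f=0$, and of a \emph{pass} when $v_f=Ve$ with $V>0$.

\begin{problem}\label{pr}
(Window of synchronization) For given $A$ and boundary states, how large is
\[
\Delta(T)=\sup\{\Delta\ge0:\ [T,T+\Delta]\text{ is served}\}
\]
when $T$ is large? The path may be chosen anew for each window.
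\end{problem}

\begin{algorithm}
Problem \ref{pr} is solved in three stages:
\begin{enumerate}[(i)]
\item Compare motions at the same points of their path to obtain necessary conditions, see Section 3.1;
\item Construct straight and parabolic paths whose travel time is adjustable, see Section 3.2;
\item Connect two such paths in series, one for whole periods and one for the remainder, see Section 3.3.
\end{enumerate}
\end{algorithm}

\subsection{Radii of the acceleration hodograph}
Let $K=\{b(t):t\in\R\}$ be the hodograph, and put $\rho(X)=\max_{y\in K}\dist(y,X)$. Its radii about the origin, a ray, a line through the origin and an arbitrary line are
\begin{equation}\label{eq:radii}
M=\rho(\{0\}),\qquad r=\min_e\rho(\R_+e),\qquad \ell_e=\rho(\R e),\qquad h_e=\min_{c\perp e}\rho(c+\R e).
\end{equation}
Set $\ell=\min_e\ell_e$ and $h=\min_eh_e$. The minima exist by compactness, and $h\le\ell\le r\le M$. Here $M$ is the peak acceleration of the target, and in the plane $2h_e$ is the width of $K$ across $e$. We also write $W=\max_{t,t'}\|w(t)-w(t')\|>0$.

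\subsection{Steering and short windows}
\begin{lemma}\label{le:steer}
Let $g$ be continuous and $P$-periodic with zero mean. There is a constant $C_g$ such that, on any time interval of length $\theta\ge1$, any states $(x_0,y_0)$ and $(x_1,y_1)$ are joined by a $C^2$ curve with
\begin{equation}\label{eq:steer}
\|\ddot p-g\|\le\frac{6\|x_1-x_0\|}{\theta^2}+\frac{4\|y_0\|+4\|y_1\|+C_g}{\theta}.
\end{equation}
\end{lemma}
\begin{Proof}
Since $g$ has zero mean, there is a periodic $z$ with $\ddot z=g$. Let $p-z$ be the cubic Hermite interpolant of the required end values and derivatives. On $[0,1]$, the position basis cubics have second derivatives bounded by $6$, and the velocity basis cubics by $4$. This gives (\ref{eq:steer}) with $C_g=12\max\|z\|+8\max\|\dot z\|$.
\end{Proof}

Taking $g=b$ shows that, for every $A>0$, each sufficiently late terminal time is feasible on its own. All the restrictions below are therefore caused by the shared path.

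\begin{lemma}\label{le:basic}
(i) If $A>M$, then $[T,\infty)$ is served for all large $T$.

(ii) Let $g$ be as in Lemma \ref{le:steer}, and suppose $\|b(t+\delta)-g(t)\|\le A'<A$ for all $t$ and all $\delta\in[0,\Delta]$. Then $[T,T+\Delta]$ is served for all large $T$.
\end{lemma}
\begin{Proof}
(i) Every curve with $\|\ddot p\|\le A-M$ is a motion, and so is each of its time shifts. Use Lemma \ref{le:steer} with $g=0$ three times. Steer to rest at one end of a fixed unit segment in time $T/3$, traverse it from rest to rest in time $t_f-2T/3$, and steer to $(p_f,v_f)$ in time $T/3$. The middle cubic runs monotonically along the segment, so the path does not depend on $t_f\ge T$.

(ii) Let $\bar p$ join the boundary states on $[0,T]$ as in Lemma \ref{le:steer}. Then $\ddot{\bar p}=g+O(1/T)$, and integration gives $\dot{\bar p}=O(1)$. For $t_f=T+\delta$, $\delta\in[0,\Delta]$, define
\[
\tau(t)=t-\delta\,[\,3(t/t_f)^2-2(t/t_f)^3\,].
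\]
For large $T$, this maps $[0,t_f]$ increasingly onto $[0,T]$, with $\dot\tau=1$ at both ends. Uniformly in $t$ and $\delta$, we have $\dot\tau=1+O(1/T)$, $\ddot\tau=O(1/T^2)$ and $0\le t-\tau\le\Delta$. Hence $p=\bar p\circ\tau$ meets the boundary conditions, and $\ddot p(t)=g(\tau(t))+O(1/T)$. It follows that $\|\ddot p-b\|\le A'+O(1/T)$.
\end{Proof}

\section{Acceleration thresholds}
\subsection{Restrictions imposed by a shared path}
\begin{theorem}\label{th:nec}
Under Assumption \ref{as}, consider motions of (\ref{eq:model}) that share a path.
\begin{enumerate}[(i)]
\item If all end with the velocity $Ve$, $V>0$, there is one $c\perp e$ such that $\dist(b(t_f),c+\R e)\le A$ for all their terminal times $t_f$;
\item If all end with zero velocity, there is one $e$ such that $\dist(b(t_f),\R_+e)\le A$ for all their terminal times $t_f$;
\item Suppose two of them start with velocity $v_0$ and are defined on $[0,T]$ and $[0,T']$, $T\ge1$. Whatever their terminal velocities, $T'\le CT^2$ if $A<M$, and $T'\le CT$ if $A<\ell$. The constant $C$ depends only on $b$, $A$ and $v_0$.
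\end{enumerate}
\end{theorem}
\begin{Proof}
See Appendix A.
\end{Proof}

\begin{remark}
The two bounds in (iii) have different causes. When $A<M$, the vehicle cannot remain at rest relative to the target, so it uses up a fixed length of path in each period. When $A<\ell$, it cannot even remain on a straight line. The slow motion then puts a bend into the path in each period, and the fast motion needs a fixed time to negotiate each bend.
\end{remark}

\subsection{Delay lines and the critical acceleration}
\begin{definition}
A \emph{delay line} with start time $t_0$, base duration $\theta>0$ and range $D$ is a family of motions on $[t_0,t_0+\theta']$, one for each $\theta'\in[\theta,\theta+D]$, which share a path, an initial state and a final state. The \emph{critical acceleration} $A_c(v_f)$ is the infimum of those $A$ for which some delay line has range $P$ and final velocity $v_f$.
\end{definition}

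A delay line remains one when it is translated in space, when it is shifted in time by a multiple of $P$, and when $A$ is increased. Two constructions are used; both are proved in Appendix B.

\begin{lemma}\label{le:line}
(Straight path) Suppose $0<\epsilon\le A-\ell_e$, $\sigma_0,\sigma_1\in(W,\bar V]$, $\theta'>0$ and
\begin{equation}\label{eq:line}
2\bar V\theta'\le L\le\epsilon\theta'^2/8 .
\end{equation}
On every time interval of length $\theta'$, some motion traverses a segment of length $L$ in the direction $e$ with positive speed, entering at speed $\sigma_0$ and leaving at speed $\sigma_1$.
\end{lemma}

\begin{lemma}\label{le:par}
(Parabolic path) Suppose
\[
0<\eta\le\min\{1/4,1/M\},\qquad A\ge h_e+(9+9M+M^2)\eta,\qquad V\ge W/\eta^2 .
\]
For every start time there is a delay line with base duration $\theta=\eta V$, range $\eta^2\theta$ and final velocity $Ve$. Its initial speed is at most $2V$, and its ends are at most $2V\theta$ apart.
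\end{lemma}

\begin{theorem}\label{th:critical}
Under Assumption \ref{as}, $h\le A_c(v_f)\le M$ for every $v_f$. Furthermore,
\begin{enumerate}[(i)]
\item $A_c(0)=r$;
\item $A_c(Ve)\ge h_e$ for all $V>0$, and $A_c(Ve)=h_e+O(V^{-1/3})$ as $V\to\infty$;
\item $A_c(Ve)\le\ell_e$ for $V>W$. If the maneuver is symmetric, i.e., $K=-K$, then $A_c(Ve)=h_e=\ell_e$ for $V>W$.
\end{enumerate}
\end{theorem}
\begin{Proof}
The terminal times of a delay line of range $P$ cover a full period. Theorem \ref{th:nec} therefore gives $A_c(Ve)\ge h_e\ge h$ and $A_c(0)\ge r\ge h$. Lemma \ref{le:basic}(i) gives $A_c\le M$. It remains to prove the three upper bounds.

(i) Let $\epsilon=A-r>0$, and choose $e$ with $\rho(-\R_+e)=r$. Then $\ell_e\le r$. The point of this ray nearest to $b(t)$ is $-m(t)e$, where $m=\max\{0,-e\cdot b\}\le M$. Hence the braking law $\ddot p=-(m+\epsilon)e$ is admissible.

Put $\tau_b=2W/\epsilon$ and $\bar V=(M+\epsilon)\tau_b$. On $[t_f-\tau_b,t_f]$, move in the direction $e$ with the speed $\int_t^{t_f}(m+\epsilon)$. This phase begins with a speed $\sigma_1\in[2W,\bar V]$, covers a length $L_b\le\bar V\tau_b$, and ends at rest. Both $\sigma_1$ and $L_b$ may depend on $t_f$. Choose $\theta$ so large that
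\[
L_0:=\epsilon\theta^2/8\ \ge\ 2\bar V(\theta+P)+\bar V\tau_b .
\]
For $\theta'\in[\theta,\theta+P]$, set $t_f=\theta'+\tau_b$. Precede the braking phase by the motion of Lemma \ref{le:line} on $[0,\theta']$ with $L=L_0-L_b$ and $\sigma_0=\bar V$. All the resulting motions traverse one segment of length $L_0$, from speed $\bar V$ to rest. They form a delay line of range $P$.

(ii) Take $\eta=(P/V)^{1/3}$. For large $V$, the conditions on $\eta$ and $V$ in Lemma \ref{le:par} hold, and the range is $\eta^3V=P$. Thus $A_c(Ve)\le h_e+(9+9M+M^2)(P/V)^{1/3}$.

(iii) Let $\epsilon=A-\ell_e>0$. Apply Lemma \ref{le:line} with $\sigma_0=\sigma_1=\bar V=V$ and $L=\epsilon\theta^2/8$. For large $\theta$, condition (\ref{eq:line}) holds for all $\theta'\in[\theta,\theta+P]$. Finally, if $K=-K$, the inequality $\max\{\|y-c\|,\|{-y}-c\|\}\ge\|y\|$, applied to $y\in\Pi_eK$, gives $h_e=\ell_e$.
\end{Proof}

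\subsection{Growth of the window}
\begin{theorem}\label{th:main}
Consider (\ref{eq:model}) under Assumption \ref{as}. Fix $A>0$ and the boundary states, and write $A_c=A_c(v_f)$. As $T\to\infty$,
\begin{enumerate}[(i)]
\item if $A<A_c$, then $\Delta(T)=\Theta(1)$, and $\Delta(T)\le P$;
\item if $A_c<A<\ell$, then $\Delta(T)=\Theta(T)$;
\item if $\max\{A_c,\ell\}<A<M$, then $\Delta(T)=\Theta(T^2)$;
\item if $A>M$, then $\Delta(T)=\infty$.
\end{enumerate}
\end{theorem}
\begin{Proof}
There are four steps.

\emph{Step 1.} Cases (i) and (iv), and the upper bounds.

A served window of length $P$ is a delay line of range $P$, so $\Delta(T)\le P$ when $A<A_c$. Since $b$ is uniformly continuous, Lemma \ref{le:basic}(ii) applies with $g=b$ and some $\Delta>0$. This proves (i). Case (iv) is Lemma \ref{le:basic}(i), and the upper bounds in (ii) and (iii) follow from Theorem \ref{th:nec}(iii). From now on $A>A_c$.

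\emph{Step 2.} A fine and a coarse delay line.

By the definition of $A_c$, there is a delay line of range $P$ which, after translation, ends at $(p_f,v_f)$. Call it the fine line, and let $t_F$ and $\theta_F$ be its start time and base duration. It does not depend on $T$.

Next, there is a constant $C_1$ with the following property. For all large $\theta$ and every start time, some delay line of base duration $\theta$ has end speeds at most $C_1\theta$, ends at most $C_1\theta^2$ apart, and range
\begin{equation}\label{eq:range}
D(\theta)=\eta^2\theta\ \ \text{in case (ii)},\qquad D(\theta)=\frac{(A-\ell)\theta^2}{32W}-\theta\ \ \text{in case (iii)}.
\end{equation}
Indeed, in case (ii), Theorem \ref{th:critical} gives $A>h$. Lemma \ref{le:par} then applies with $h_e=h$, a fixed small $\eta$ and $V=\theta/\eta$. In case (iii), use Lemma \ref{le:line} with $\ell_e=\ell$, $\epsilon=A-\ell$, $\sigma_0=\sigma_1=\bar V=2W$ and $L=\epsilon\theta^2/8$. Condition (\ref{eq:line}) holds for $\theta\le\theta'\le L/(4W)$. Call this the coarse line.

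\emph{Step 3.} The connecting motions.

Fix $\nu\in(0,1/4]$ with $40C_1\nu<A$, and take $\theta=\nu T$. Let the coarse line start at the point $p_0$ at time $T/4$. Let $t_1$ be the largest number congruent to $t_F$ modulo $P$ with $t_1+\theta_F\le T$.

Lemma \ref{le:steer} with $g=b$ provides two curves. The lead-in joins $(p_0,v_0)$ to the initial state of the coarse line on $[0,T/4]$. The link joins the final state of the coarse line to the initial state of the fine line on $[T/4+\theta,t_1]$. For large $T$, both intervals have length at least $T/4$. The right side of (\ref{eq:steer}) is then at most
\[
96C_1\nu^2+16C_1\nu+o(1)\le40C_1\nu+o(1)<A ,
\]
so both curves are motions.

\emph{Step 4.} Selection of the terminal time.

Let $t_f\in[T,\,T+D(\theta)-P]$. Since $T-P<t_1+\theta_F\le T$, we can write
\[
t_f=t_1+\theta_F+jP+\delta,\qquad 0\le jP\le D(\theta),\quad 0\le\delta<P,
\]
with an integer $j$. Follow the lead-in, and traverse the coarse line in time $\theta+jP$. Then follow the link shifted by $jP$, and traverse the fine line from time $t_1+jP$ with duration $\theta_F+\delta$. The shifted pieces are motions by periodicity, and the states agree at the junctions. None of the four paths depends on $j$ or $\delta$. Hence $\Delta(T)\ge D(\nu T)-P$, and (\ref{eq:range}) completes the proof.
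\end{Proof}

\begin{remark}
The scope of Theorem \ref{th:main} is as follows.
\begin{enumerate}[(i)]
\item For rendezvous, $A_c=r\ge\ell$. The linear regime is then absent, and the thresholds are exactly $r$ and $M$;
\item Holding $p=p_f$ indefinitely after arrival requires $A\ge M$. The first three regimes therefore concern tasks that end at $t_f$, such as interception or capture;
\item The upper bounds on $\Delta$ persist under any further constraint. The constructions may use speeds of order $T$, pass through zero vehicle speed, and move away from the target.
\end{enumerate}
\end{remark}

For a steady turn, the limiting length of the bounded window can be computed.

\begin{theorem}\label{th:turn}
Let $d=2$, $b(t)=M(\cos\omega t,\sin\omega t)$ with $\omega>0$, $0<A<M$ and $v_f=0$. Every served interval has length at most $(2/\omega)\arcsin(A/M)$, and
\begin{equation}
\lim_{T\to\infty}\Delta(T)=\frac2\omega\arcsin\frac AM .
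\end{equation}
\end{theorem}
\begin{Proof}
A vector of norm $M$ lies within distance $A<M$ of $\R_+e$ only if its angle with $e$ is at most $\arcsin(A/M)$. Since $b$ rotates at the rate $\omega$, Theorem \ref{th:nec}(ii) gives the upper bound.

Conversely, let $0<\beta<\arcsin(A/M)$, $\Delta=2\beta/\omega$ and $g(t)=b(t+\Delta/2)\cos\beta$. For $\delta\in[0,\Delta]$, the angle between $b(t+\delta)$ and $g(t)$ is at most $\beta$. Thus
\[
\|b(t+\delta)-g(t)\|^2\le M^2(1-2\cos^2\beta+\cos^2\beta)=M^2\sin^2\beta<A^2,
\]
and Lemma \ref{le:basic}(ii) applies. Now let $\beta$ increase to $\arcsin(A/M)$.
\end{Proof}

\section{Extensions to multiple vehicles and to a constant-velocity target}
\subsection{Several vehicles and several paths}
Suppose several vehicles approach one target, each on its own path and without collision constraints. The longest window for simultaneous arrival is $\min_i\Delta_i(T)$, where $i$ indexes the vehicles. A single vehicle with $A_i<A_c(v_{f,i})$ thus limits the whole team to one period, whatever the coordination strategy.

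Alternatively, one vehicle may store several paths, each serving an interval. Fix a large $T_0$. In cases (i)--(iii) of Theorem \ref{th:main}, one more path extends the covered interval from $[T_0,x]$ to an endpoint which is at best $x+\Theta(1)$, $x+\Theta(x)$ and $\Theta(x^2)$, respectively. By iteration, the least number of such paths covering $[T_0,T]$ is, in the four cases,
\[
\Theta(T),\qquad \Theta(\log T),\qquad \log_2\log T+O(1),\qquad 1 .
\]

\subsection{Cost of synchronization for a constant-velocity target}
When $b\equiv0$, all radii in (\ref{eq:radii}) vanish and formation keeping needs no input. A shared path nevertheless has a cost. Let $v_f=0$ and $v_0\ne0$, and drop the bound $A$. Let $J^*(t_f)$ be the infimum of $\|\ddot p\|_\infty$ over curves joining the boundary states in time $t_f$. Define
\[
\Phi(\Lambda)=\sup_{p_0,\,v_0,\,p_f,\,T}\ \inf\ \sup_{T\le t_f\le\Lambda T}\frac{\|\ddot p_{t_f}\|_\infty}{J^*(t_f)},
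\]
where the infimum is over families $\{p_{t_f}\}$ of such curves that share a path.

\begin{theorem}\label{th:price}
For rendezvous with a constant-velocity target, $\Phi(\Lambda)=\sqrt{8(\sqrt2-1)\Lambda}+O(1)$ as $\Lambda\to\infty$. The upper bound is achieved by paths made of two segments.
\end{theorem}
\begin{Proof}
See Appendix C.
\end{Proof}

\begin{remark}
The distance-driven paths of \cite{wang} have decreasing range. When the terminal point is the target itself, such paths have a worst-case ratio of order at least $\Lambda$, as shown at the end of Appendix C. Allowing an overshoot reduces this order to $\sqrt\Lambda$, and no synchronized design reduces it further.
\end{remark}

\section{Examples}
Table \ref{tab} lists four planar maneuvers, with the plane identified with the complex numbers. All entries are exact.

\begin{table}[h]
\centering
\caption{Radii of four acceleration hodographs.}\label{tab}
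\begin{tabular}{llcccc}
\toprule
Maneuver & $b(t)$ & $h$ & $\ell$ & $r$ & $M$\\
\midrule
Steady turn & $\exp(\mathrm it)$ & $1$ & $1$ & $1$ & $1$\\
Weave & $\sin t$ & $0$ & $0$ & $1$ & $1$\\
Asymmetric weave & $\cos t+\cos2t$ & $0$ & $0$ & $9/8$ & $2$\\
Three-lobed loop & $[2\exp(\mathrm it)+\exp(-2\mathrm it)]/3$ & $3/4$ & $\sqrt3/2$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

For the steady turn, the window changes from bounded to infinite at $A=M$, for every $v_f$. As an illustration, a target flying at $100$ m/s on a circle of radius $1000$ m has $M=10$ m/s$^2$ and $\omega=0.1$ rad/s. A vehicle with $A=5$ m/s$^2$ can rendezvous with it at any sufficiently late time. By Theorem \ref{th:turn}, however, no relative path serves an interval longer than $10\pi/3\approx10.5$ s.

For the weave, a rendezvous has a bounded window whenever $A<1$. A pass along the weave axis with $V>W=2$ has a quadratic window for every $A\in(0,1)$. For the asymmetric weave, $K=[-9/8,2]$. Every ray makes a nonacute angle with one end of $K$, so the positive ray is optimal. Rendezvous has a quadratic window for $9/8<A<2$.

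For the three-lobed loop, $\operatorname{Re}b\ge-1/2$, $b(0)=1$ and $b(t+2\pi/3)=\exp(2\pi\mathrm i/3)\,b(t)$. The convex hull of $K$ is therefore the equilateral triangle with vertices at the cube roots of unity. The radii depend only on this hull, because the distance to a convex set is a convex function. Take $e$ parallel to a side, so that $h_e=3/4$. For large $V$, Theorem \ref{th:critical} gives $3/4\le A_c(Ve)<\sqrt3/2$. Hence all four regimes of Theorem \ref{th:main} occur for one maneuver and one terminal state.

\section{Conclusion}
In this paper, we quantified how far space and time can be separated for an acceleration-limited point mass. Against a known periodic maneuver, and away from three thresholds, the window of terminal times on one relative path is bounded, linear, quadratic or infinite. For rendezvous with a constant-velocity target, the worst-case cost in peak acceleration grows as the square root of the ratio of the extreme terminal times. The behavior at the thresholds, the exact value of $A_c$ for a general pass at finite speed, and the effect of speed limits remain open.

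\appendix
\section{Proof of Theorem \ref{th:nec}}
Let $p_f=\gamma(S)$. For each motion, Taylor's formula with integral remainder and the continuity of $b$ give
\begin{equation}\label{eq:taylor}
p(t_f-\tau)-p_f=-\tau\dot p(t_f)+\frac{\tau^2}2\,[\,b(t_f)+\xi(\tau)\,],\qquad \limsup_{\tau\downarrow0}\|\xi(\tau)\|\le A .
\end{equation}

\emph{Step 1.} Proof of (i).

The vector $c_\varepsilon=2V^2\varepsilon^{-2}\,\Pi_e(\gamma(S-\varepsilon)-p_f)$ is the same for all the motions. A given motion has remaining length $\varepsilon$ at the time $t_f-\tau$, where $V\tau/\varepsilon\to1$ as $\varepsilon\downarrow0$. By (\ref{eq:taylor}),
\[
c_\varepsilon=(V\tau/\varepsilon)^2\,\Pi_e[\,b(t_f)+\xi(\tau)\,].
\]
Applied to one motion, this shows that $c_\varepsilon$ stays bounded. Choose $\varepsilon_j\downarrow0$ with $c_{\varepsilon_j}\to c$. Applied to any motion along this sequence, the same identity gives $\|c-\Pi_eb(t_f)\|\le A$.

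\emph{Step 2.} Proof of (ii).

If a motion is constant near $t_f$, then $\|b(t_f)\|\le A$, and any $e$ works for it. This covers the case $S=0$. If $S>0$, then $\gamma$ is constant on no interval. Choose $s_j\uparrow S$ such that $\gamma(s_j)\ne p_f$ and the directions of $\gamma(s_j)-p_f$ converge to some $e$.

A motion that is not constant near $t_f$ has $s(t)<S$ for $t<t_f$. It therefore passes $s_j$ at times $t_f-\tau_j$ with $0<\tau_j\to0$. By (\ref{eq:taylor}), the vectors $b(t_f)+\xi(\tau_j)$ are positive multiples of $\gamma(s_j)-p_f$. They are bounded, and any limit point lies on $\R_+e$ within distance $A$ of $b(t_f)$.

\emph{Step 3.} A forced deflection in each period.

Let $p$ and $\tilde p$ be the motions on $[0,T]$ and $[0,T']$. Put $a_*=M$ for the first claim of (iii), and $a_*=\ell$ for the second. Let $\kappa=(a_*-A)/2>0$. Choose $\delta\in(0,P/2]$ such that $\|b(t)-b(t')\|\le\kappa$ whenever $|t-t'|\le\delta$. Cut $N=\lfloor T'/(2P)\rfloor$ consecutive blocks of length $2P$ from $[0,T']$.

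Suppose $\max_tn\cdot b(t)\ge a_*$. Every block then contains an interval $[t_*-\delta,t_*+\delta]$ with $n\cdot b(t_*)\ge a_*$. On it, $n\cdot\ddot{\tilde p}\ge a_*-\kappa-A=\kappa$, so
\begin{equation}\label{eq:second}
n\cdot[\,\tilde p(t_*+\delta)-2\tilde p(t_*)+\tilde p(t_*-\delta)\,]\ge\kappa\delta^2 .
\end{equation}

\emph{Step 4.} Proof of (iii).

Let $A<M$, and take $n$ along a point of $K$ of norm $M$. By (\ref{eq:second}), each block uses at least $\kappa\delta^2$ of path length. Since $p$ covers the whole path and $\|\ddot p\|\le A+M$,
\[
N\kappa\delta^2\le S\le\|v_0\|T+(A+M)T^2/2 .
\]
As $T'<2P(N+1)$, this gives $T'\le CT^2$.

Let $A<\ell$. Suppose $\tilde p$ covers the arc $\gamma([s_{j-1},s_j])$ in the $j$-th block. Let $t_j$ be the first time at which $p$ has travelled the length $s_j$, and put $\tau_j=t_j-t_{j-1}$. Then $p$ covers the same arc on $[t_{j-1},t_j]$, and $\sum_j\tau_j\le T$.

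Choose $e$ with $\dot p(t_{j-1})\in\R e$. Since $\ell_e\ge\ell$, there is $n\perp e$ with $\max_tn\cdot b(t)\ge\ell$. As $n\cdot\dot p(t_{j-1})=0$, every point $x$ of the arc satisfies
\[
|n\cdot(x-\gamma(s_{j-1}))|\le(A+M)\tau_j^2/2 .
\]
The three points in (\ref{eq:second}) lie on this arc, so $\kappa\delta^2\le2(A+M)\tau_j^2$. Summing the resulting lower bounds on $\tau_j$ yields $N\le(T/\delta)\sqrt{2(A+M)/\kappa}$. Hence $T'\le CT$. \hfill$\square$

\section{Proofs of Lemmas \ref{le:line} and \ref{le:par}}
On $[t_0,t_0+\theta']$, let $\bar w$ be the affine function that agrees with $w$ at both ends. Define
\[
\mu(t)=e\cdot(\bar w(t)-w(t)),\qquad \phi(t)=\min\{t-t_0,\ t_0+\theta'-t\}.
\]
Both functions vanish at the ends, and
\begin{equation}\label{eq:aux}
|\mu|\le W,\qquad|\dot\mu-e\cdot b|\le W/\theta',\qquad0\le\phi\le\theta'/2,\qquad|\dot\phi|\le1,\qquad\textstyle\int\phi=\theta'^2/4 .
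\end{equation}

\emph{Step 1.} The straight path.

Let $\bar\sigma$ be affine with end values $\sigma_0$ and $\sigma_1$. Take $\dot p=\sigma e$, where $\sigma=\bar\sigma+\mu+\lambda\phi$ and $0\le\lambda\le\epsilon/2$. Then $\sigma>0$. For $\lambda=0$, the distance travelled is at most $2\bar V\theta'\le L$. For $\lambda=\epsilon/2$, it is at least $\epsilon\theta'^2/8\ge L$. Some $\lambda$ therefore gives exactly $L$. Since (\ref{eq:line}) implies $2\bar V/\theta'\le\epsilon/8$,
\[
\|\ddot p-b\|\le\|\Pi_eb\|+|\dot\sigma-e\cdot b|\le\ell_e+2\bar V/\theta'+\epsilon/2\le A .
\]

\emph{Step 2.} The parabolic path.

Choose $c\perp e$ with $\|\Pi_eb(t)-c\|\le h_e$ for all $t$. Averaging over a period gives $\|c\|\le h_e\le M$. For $\theta'\in[\theta,(1+\eta^2)\theta]$, define
\[
p=xe+\frac{x^2}{2V^2}\,c,\qquad x(t_0)=-V\theta,\qquad\dot x=V+\mu+\lambda\phi,
\]
where $\lambda$ is fixed by $x(t_0+\theta')=0$. From $\theta=\eta V$ and $W\le\eta^2V$, we have $W/\theta\le\eta$. Then (\ref{eq:aux}) gives
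\[
|\lambda|\le\frac{4[V(\theta'-\theta)+W\theta']}{\theta'^2}\le8\eta,\qquad|\ddot x-e\cdot b|\le9\eta,\qquad|\dot x-V|\le9\eta^2V<V .
\]
Thus $x$ increases from $-V\theta$ to $0$, and all the curves traverse the same arc. Their initial velocity is $Ve-\theta c$ and their final velocity is $Ve$. The stated bounds on speed and distance follow from $\theta\|c\|\le\eta MV\le V$.

Finally, $\ddot p=\ddot xe+(\dot x^2+x\ddot x)c/V^2$. Since $|x|\le\eta V^2$ and $\eta\le1/4$,
\[
\left|\frac{\dot x^2+x\ddot x}{V^2}-1\right|\le27\eta^2+\eta(M+9\eta)\le(9+M)\eta .
\]
Hence $\|\ddot p-b\|\le9\eta+h_e+M(9+M)\eta\le A$. \hfill$\square$

\section{Proof of Theorem \ref{th:price}}
By translation and scaling, take $p_0=0$, $\|v_0\|=1$ and $T=1$. Write $k=1+\sqrt2$, so that $1/k=\sqrt2-1$.

\emph{Step 1.} Bounds for a free path.

The boundary conditions read $\int_0^{t_f}u\,\mathrm dt=-v_0$ and $\int_0^{t_f}tu\,\mathrm dt=-p_f$. We claim that
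\begin{equation}\label{eq:J}
t_f^2J^*(t_f)\ge\max\{t_f,2\|p_f\|\},\qquad|t_f^2J^*(t_f)-kt_f|\le4\|p_f\| .
\end{equation}
The first bound is immediate from the two conditions. With $t_s=t_f/\sqrt2$, they also give $\int_0^{t_f}(t-t_s)u\,\mathrm dt=t_sv_0-p_f$, while $\int_0^{t_f}|t-t_s|\,\mathrm dt=t_f^2/(2+\sqrt2)$. Thus $t_f^2J^*\ge kt_f-(2+\sqrt2)\|p_f\|$. Conversely, the input
\[
u=\frac{k v_0}{t_f}\operatorname{sgn}(t-t_s)-\frac{4p_f}{t_f^2}\operatorname{sgn}(t-t_f/2)
\]
meets both conditions, which proves (\ref{eq:J}). Moreover, $J^*$ is nonincreasing, because the vehicle can wait at $p_f$.

\emph{Step 2.} Upper bound.

Let $\Lambda>2$, $m=\max\{1,2\|p_f\|\}$ and $L=\lambda m$ with $\lambda>0$. Use the path that runs straight from $0$ to $Lv_0$, and then straight to $p_f$.

For $t_f\in[1,\Lambda]$, traverse the first segment in the time $\tau=\min\{2L,t_f/2\}$ with the nonnegative speed
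\[
1-t/\tau+(4L/\tau^2-2/\tau)\min\{t,\tau-t\}.
\]
Its peak acceleration is $4L/\tau^2-1/\tau$. This equals $1/(2L)$ if $\tau=2L$, and is at most $16L/t_f^2$ otherwise. Traverse the second segment from rest to rest with a bang-bang input in the remaining time, which is at least $t_f/2$. Altogether,
\[
\|\ddot p_{t_f}\|_\infty\le\max\left\{\frac1{2L},\ \frac{16(L+\|p_f\|)}{t_f^2}\right\}.
\]
By (\ref{eq:J}), $t_f^2J^*(t_f)\ge m$. Considering the cases $m\ge k$ and $m<k$ separately, we also obtain
\[
m\Lambda J^*(t_f)\ge m\Lambda J^*(\Lambda)\ge m\max\{1,\ k-2m/\Lambda\}\ge k(1-2/\Lambda)=:k' .
\]
The ratio is therefore at most $\max\{\Lambda/(2\lambda k'),\ 16\lambda+8\}$. The choice $16\lambda=\sqrt{8\Lambda/k'}$ gives $\Phi(\Lambda)\le\sqrt{8\Lambda/k'}+8=\sqrt{8\Lambda/k}+O(1)$.

\emph{Step 3.} Lower bound.

Take $p_f=v_0/2$. Constant braking and (\ref{eq:J}) give $J^*(1)=1$ and $J^*(\Lambda)\le(k+2/\Lambda)/\Lambda$. Consider a family with path $\gamma$ whose ratio is at most $Q$, and put $L=\max_sv_0\cdot\gamma(s)$.

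The curve with $t_f=\Lambda$ must reduce its velocity along $v_0$ from $1$ to $0$ with acceleration at most $QJ^*(\Lambda)$. Hence
\begin{equation}\label{eq:L}
L\ge\frac{\Lambda}{2Q(k+2/\Lambda)} .
\end{equation}

For the curve with $t_f=1$, let $x=v_0\cdot p$, so that $|\ddot x|\le Q$. It attains its maximum $L$ at some $t_*\in(0,1]$ with $\dot x(t_*)=0$. On an interval of length $\tau$, the increment of $x$ differs from $\tau$ times the mean of its end velocities by at most $Q\tau^2/4$. One of $[0,t_*]$ and $[t_*,1]$ has length at most $1/2$. In the first case $L\le1/4+Q/16$, and in the second $L\le1/2+Q/16$. Combined with (\ref{eq:L}), this gives $Q(Q+8)\ge8\Lambda/(k+2/\Lambda)$. Therefore
\[
\Phi(\Lambda)\ge\sqrt{8\Lambda/(k+2/\Lambda)}-4=\sqrt{8\Lambda/k}-O(1).
\]

If, in this instance, $\|p-p_f\|$ is required to be nonincreasing, then $L\le1$. In that case (\ref{eq:L}) gives $Q\ge\Lambda/(2k+4/\Lambda)$, as claimed after Theorem \ref{th:price}. \hfill$\square$

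\begin{thebibliography}{99}\small
\bibitem{wang} P. Wang, Z. Chen, X. Zhang, Space-and-time-synchronized simultaneous vehicle tracking/formation using cascaded prescribed-time control, arXiv:2109.05162 (2021).
\bibitem{kant} K. Kant, S. W. Zucker, Toward efficient trajectory planning: The path-velocity decomposition, International Journal of Robotics Research 5 (3) (1986) 72--89.
\bibitem{hollerbach} J. M. Hollerbach, Dynamic scaling of manipulator trajectories, Journal of Dynamic Systems, Measurement, and Control 106 (1984) 102--106.
\bibitem{bobrow} J. E. Bobrow, S. Dubowsky, J. S. Gibson, Time-optimal control of robotic manipulators along specified paths, International Journal of Robotics Research 4 (3) (1985) 3--17.
\bibitem{pham} H. Pham, Q.-C. Pham, A new approach to time-optimal path parameterization based on reachability analysis, IEEE Transactions on Robotics 34 (2018) 645--659.
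\bibitem{nguyen} T. Nguyen, T.-C. Au, A constant-time algorithm for checking reachability of arrival times and arrival velocities of autonomous vehicles, IEEE Intelligent Vehicles Symposium, 2019.
\bibitem{tao} H. Tao, D. Lin, T. Song, H. Li, Optimal spatial-temporal cooperative guidance against a maneuvering target, Journal of the Franklin Institute (2023).
\bibitem{iskender} O. B. Iskender, K. V. Ling, W. S. Lim, E. Lansard, Reachability-based safe-start regions for approach to a tumbling target with rotating LOS constraints, arXiv:2607.02128 (2026).
\bibitem{song} Y. Song, Y. Wang, J. Holloway, M. Krsti\'c, Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time, Automatica 83 (2017) 243--251.
\bibitem{aldana} R. Aldana-L\'opez, R. Seeber, H. Haimovich, D. G\'omez-Guti\'errez, On inherent limitations in robustness and performance for a class of prescribed-time algorithms, Automatica 158 (2023) 111284.
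\bibitem{abdelaal} O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484 (2026).
\end{thebibliography}
\end{document}
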